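\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bkap}{\boldsymbol{\kappa}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\pipes}{\bar{\mathcal{P}}_a}

\begin{document}
\title{Exact Conic Scheduling of\\ Meshed Water Distribution Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
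Pump schedules for water distribution systems (WDS) are often computed by relaxing the quadratic head-loss law to second-order cone constraints. Singh and Kekatos showed that, once absolute pressure differences are penalized, the relaxed optimal water flow (OWF) problem returns hydraulically consistent flows if every cycle is a pendant ring of consumers with equal pressure limits and no pumps. These structural conditions are removed here in two steps. First, the penalty is replaced by a weighted sum of $3/2$-powers, with no change in the feasible set. For any topology and any positive weight, a block of the network with no running pump is then exact, unless a path from a tight upper pressure limit to a tight lower limit crosses one of its slack pipes against the pressure drop. No penalty can eliminate this exception. Second, a power-balance constraint handles all remaining cases. For every feasible WDS with rational data, $K$ tanks and reservoirs, and $T$ periods, a mixed-integer second-order cone program with $O(KT\log(1/\epsilon))$ additional binaries returns a schedule that obeys the hydraulic equations exactly and exceeds the optimal cost and the operating limits by at most $\epsilon$. Alternatively, the limits can be met exactly, at a cost within $\epsilon$ of that of any schedule having an $O(\epsilon)$ margin.
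\end{abstract}

\begin{IEEEkeywords}
Optimal water flow, convex relaxation, meshed networks, energy functions, second-order cone programming.
\end{IEEEkeywords}

\section{Introduction}
A water utility can lower its electricity bill by filling tanks when power is cheap. The resulting schedule is useful only if the network can carry it out. This is harder to ensure in looped networks, where friction, and not the operator, decides how water splits among alternative routes. A convex relaxation of the friction law hands that decision to the optimizer, so its solution may correspond to no physical operating point. Three lines of work have addressed this difficulty.

The first line identifies networks on which a conic relaxation is exact. Guarantees exist for certain branched networks~\cite{Bonvin17}, and for networks with suitably placed pressure-reducing valves~\cite{FT18}, \cite{FDS}. Without such valves, Singh and Kekatos~\cite{SK} penalize absolute pressure differences. They prove that the computed flows are consistent when every cycle is a ring attached at a single node, with equal pressure limits, no pumps, and no tanks or reservoirs away from that node. For the water flow problem, in which injections are given and pressure limits are absent, they later covered networks whose cycles share no edges, and gave a counterexample with overlapping cycles~\cite{SKWF}. Their guarantee for gas networks has the same topological restriction~\cite{SKGF}.

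The second line builds on the fact that pipe flows minimize a convex energy function~\cite{Cherry}, \cite{Collins}. Misra \emph{et al.}~\cite{Misra} use the related duality gap as a penalty, which is non-convex when injections are decision variables. Tasseff \emph{et al.}~\cite{Tasseff20} force this gap to vanish, and so obtain an exact mixed-integer convex model for designing gravity-fed networks with fixed demands and source heads. For pump scheduling, the same idea has supplied valid inequalities~\cite{Tasseff24}.

The third line relies on enumeration. Polyhedral relaxations are combined with hydraulic checks inside branch and bound in~\cite{Bonvin21}, \cite{Tasseff24}, and a binary expansion approach to pump scheduling is developed in~\cite{Cariaga}. For the OWF model of~\cite{SK}, where tank and reservoir injections are continuous decisions, we know of no exactness guarantee for a penalized conic program that goes beyond rings.

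This work makes three contributions, after Sections~\ref{sec:model}--\ref{sec:CR} recall that model. First, Section~\ref{sec:PCR} adopts the dual energy function as the penalty. It shows that, on any topology, only one configuration of tight pressure limits can make a block without running pumps inexact (Theorem~\ref{th:path}). The result also holds for the penalty of~\cite{SK} on non-overlapping cycles, and it contains the ring theorem of~\cite{SK} as a special case. Second, the same section shows that the penalty is essentially unique, and that the exceptional configuration defeats every penalty. Third, Section~\ref{sec:all} combines the duality constraint of~\cite{Tasseff20} with a rounding argument to obtain hydraulically exact schedules with a cost guarantee, for any topology and any placement of pumps, tanks, and reservoirs (Theorem~\ref{th:all}). Section~\ref{sec:ex} gives two examples.

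\section{Water Network Modeling}\label{sec:model}
The model is that of~\cite{SK}. Let $\mcG=(\mcM,\mcP)$ be a connected graph with edge-node incidence matrix $\bA$, whose row $p=(m,n)$ has $+1$ at $m$ and $-1$ at $n$. Paths and cycles may cross edges in either direction. The reservoirs $\mcM_r$ and tanks $\mcM_b$ are jointly called \emph{terminals}, and their number is $K\geq1$. In period $t=1,\ldots,T$, the injections, flows, and pressures are $\bb^t$, $\bd^t$, and $\bh^t$. The pressure drop on edge $p$ is $y_p^t:=(\bA\bh^t)_p$. Mass balance reads
\begin{equation}\label{eq:mass}
\bA^\top\bd^t=\bb^t
\end{equation}
where $b_m^t\leq0$ is a given demand at every non-terminal node.

The edges consist of pumps $\mcP_a$ and pipes $\pipes$. Pipe $p$ has a loss coefficient $c_p>0$ and obeys
\begin{equation}\label{eq:pipe}
y_p^t=c_pd_p^t|d_p^t|.
\end{equation}
Pump $p$ has gain $\gamma_p\geq0$. It is either running ($x_p^t=1$) or idle and bypassed ($x_p^t=0$), so that
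\begin{subequations}\label{eq:pump}
\begin{align}
&y_p^t=-\gamma_px_p^t,\qquad \tilde d_p^t=x_p^td_p^t\label{eq:pumpa}\\
&\underline d_px_p^t\leq\tilde d_p^t\leq\overline d_px_p^t.\label{eq:pumpb}
\end{align}
\end{subequations}
A lossless pipe can be treated as a pump that is always idle.

Let $\delta$ be the length of a period. Tank $m$ has area $a_m$ and initial level $\ell_m^0\in[\underline\ell_m,\overline\ell_m]$. Terminal injections satisfy
\begin{equation}\label{eq:store}
\begin{aligned}
&b_m^t\geq0,&&m\in\mcM_r\\
&\ell_m^t=\ell_m^{t-1}-\delta b_m^t/a_m\in[\underline\ell_m,\overline\ell_m],~\ell_m^T=\ell_m^0,&&m\in\mcM_b.
\end{aligned}
\end{equation}
Finally, pressures are limited as
\begin{equation}\label{eq:lim}
\underline H_m^t\leq h_m^t\leq\overline H_m^t.
\end{equation}
The lower limit is a constant $\underline h_m$, raised to $\max\{\underline h_m,\overline\ell_m\}$ at a tank with $b_m^t<0$. The upper limit is a constant $\bar h_m$ at a reservoir with $b_m^t>0$; the level $\ell_m^t$ at a tank with $b_m^t>0$; and $+\infty$ otherwise. Thus the limits depend on the schedule only through its injections.

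Reference~\cite{SK} encodes these logical conditions with binary variables and big-$M$ constraints. As there, $M$ is assumed large enough, and we work with the conditions themselves.

\section{Problem Formulation}\label{sec:PF}
A schedule $\bs$ consists of the pump statuses, flows, and pressures of all periods. Given prices $\pi_t$ and consumption coefficients $e_p\geq0$, the OWF problem is
\begin{equation}\label{eq:P1}
\min_{\bs\in\mcS_1}~f(\bs):=\sum_{t=1}^T\sum_{p\in\mcP_a}\pi_te_p\tilde d_p^t\tag{P1}
\end{equation}
where $\mcS_1$ is the set of schedules satisfying \eqref{eq:mass}--\eqref{eq:lim}. Its optimal value is denoted by $f_1$.

\section{Convex Relaxation}\label{sec:CR}
The relaxation of~\cite{SK} replaces \eqref{eq:pipe} by
\begin{equation}\label{eq:relax}
y_p^td_p^t\geq0,\qquad |y_p^t|\geq c_p(d_p^t)^2
\end{equation}
which is convex once a binary variable fixes the flow direction. Calling the enlarged feasible set $\mcS_2$, one obtains the mixed-integer second-order cone program (MI-SOCP)
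\begin{equation}\label{eq:P2}
\min_{\bs\in\mcS_2}~f(\bs).\tag{P2}
\end{equation}

The superscript $t$ is dropped whenever the period is fixed. For pipe $p$, define the flow that its pressure drop would drive, and the \emph{deficit} of the actual flow:
\begin{equation}\label{eq:deficit}
q_p:=\sign(y_p)\sqrt{|y_p|/c_p},\qquad \kappa_p:=q_p-d_p.
\end{equation}
Constraint \eqref{eq:relax} says that $d_p$ lies between $0$ and $q_p$, as if the pipe had a throttling valve. The pipe is \emph{exact} if $\kappa_p=0$. Otherwise, $\kappa_p$ and $y_p$ are nonzero and have the same sign. A subgraph is exact if all its pipes are. The flows of a period are \emph{consistent} if they satisfy \eqref{eq:pipe} and \eqref{eq:pumpa} with some pressure vector, regardless of \eqref{eq:lim}.

To bound the flows, set $\bar c:=\sum_pc_p$, $\bar\gamma:=\sum_p\gamma_p$, and
\begin{align*}
D&:=\max_t\sum_{m\notin\mcM_r\cup\mcM_b}|b_m^t|+\sum_{m\in\mcM_b}\frac{a_m(\overline\ell_m-\underline\ell_m)}{\delta}\\
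Q&:=\max\Big\{D,~\max_{p\in\pipes}\sqrt{\bar\gamma/c_p}\Big\}.
\end{align*}

\begin{lemma}\label{le:bound}
Constraints \eqref{eq:mass}, \eqref{eq:pumpa}, \eqref{eq:store}, and \eqref{eq:relax} imply $|b_m^t|\leq D$ for all nodes and $|d_p^t|\leq Q$ for all pipes.
\end{lemma}
\begin{IEEEproof}
The total withdrawal in a period is at most $D$, and it equals the total supply. Decompose the flow into paths and cycles that follow the flow directions~\cite{AMO}. A pipe lying on none of these cycles carries at most $D$. For a pipe on such a cycle, summing the drops around the cycle gives $c_pd_p^2\leq\bar\gamma$.
\end{IEEEproof}

\section{Penalized Convex Relaxation}\label{sec:PCR}
For $\lambda>0$, the problem studied in~\cite{SK} is
\begin{equation}\label{eq:P3}
\min_{\bs\in\mcS_2}~f(\bs)+\lambda g(\bh),\quad g(\bh):=\sum_{t}\sum_{p\in\pipes}|y_p^t|.\tag{P3}
\end{equation}
Call a cycle an \emph{admissible ring} if it has no pumps, its nodes share the same $\underline h_m$, and all its nodes except one root are non-terminals of degree two. Lemma~3 of~\cite{SK} states that admissible rings are exact at any minimizer of \eqref{eq:P3}. Theorem~2 of~\cite{SK} deduces that the flows are consistent if every cycle is such a ring.

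We study \eqref{eq:P3} together with
\begin{equation}\label{eq:P4}
\min_{\bs\in\mcS_2}~f(\bs)+\lambda G(\bh),\quad G(\bh):=\sum_{t}\sum_{p\in\pipes}\frac{|y_p^t|^{3/2}}{\sqrt{c_p}}.\tag{P4}
\end{equation}
Note that $G=\sum_{t,p}c_p|q_p^t|^3$. Up to scaling, this is the nonlinear part of the dual energy function in~\cite{Collins}, \cite{Misra}, \cite{SKWF}. Problem \eqref{eq:P4} is an MI-SOCP with the same binaries as \eqref{eq:P3}, since $w\geq|y|^{3/2}$ holds if and only if $|y|\leq\alpha$, $\alpha^2\leq w\beta$, and $\beta^2\leq\alpha$, with $w\geq0$, for some $\alpha,\beta\geq0$.

Problem \eqref{eq:P1} and the penalized problems of this paper attain their minima when feasible. Their sublevel sets are closed, and they are bounded up to circulations through idle pumps and uniform pressure shifts, both of which can be normalized away.

\subsection{Improving Feasibility}
Theorem~1 of~\cite{SK} shows that a minimizer of \eqref{eq:P3} is feasible for \eqref{eq:P1} if \emph{all its flows} can be realized physically. For \eqref{eq:P4}, no assumption on the pipe flows is needed. Proofs not given in the text are in the appendix.

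\begin{theorem}\label{th:control}
Let $\bs$ minimize \eqref{eq:P4}. If some schedule in $\mcS_1$ has the same injections, pump statuses, and pump flows $\tilde d_p^t$ as $\bs$, then $\bs\in\mcS_1$.
\end{theorem}

To see how exactness can fail, consider one period on a connected network made only of pipes, with prescribed injections and no pressure limits. A \emph{state} is a pair $(\bd,\bh)$ satisfying \eqref{eq:mass} and \eqref{eq:relax}. There is one exact state up to a pressure shift, and its flows minimize $\sum_pc_p|d_p|^3$ subject to \eqref{eq:mass}; see~\cite{Collins} or~\cite[Lemma~2]{SKWF}.

A state $(\bd',\bh')$ is an \emph{opening} of $(\bd,\bh)$ if $|\kappa_p'|\leq|\kappa_p|$ for all $p$. A path \emph{climbs} a pipe if it crosses that pipe toward strictly higher pressure. The next lemma identifies pressure differences that an opening cannot enlarge. Its proof uses the classical link between current directions and simple paths; see~\cite{Duffin}.

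\begin{lemma}\label{le:compare}
Suppose no simple path from $u$ to $v$ climbs an inexact pipe of $(\bd,\bh)$. Then every opening satisfies $h_u'-h_v'\leq h_u-h_v$.
\end{lemma}

Although the set of states is non-convex, a small opening can always reduce $G$.

\begin{lemma}\label{le:descent}
Every inexact state has arbitrarily close openings with strictly smaller $G$. If the network is a single pipe or a single cycle, the same holds for $g$.
\end{lemma}

Return to the WDS. Its edges are partitioned into \emph{blocks}, which are the bridges and the maximal 2-connected subgraphs of $\mcG$. Deleting the edges of a block $\mcB$ leaves components that each contain exactly one node of $\mcB$. The node of $\mcB$ in the component of $k$ is the \emph{port} $\rho(k)$ of $k$. A node is \emph{upper-tight} or \emph{lower-tight} at time $t$ if it meets the corresponding limit in \eqref{eq:lim} with equality.

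\begin{theorem}\label{th:path}
Let $\bs$ minimize \eqref{eq:P4} for any $\lambda>0$, and let $\mcB$ be a block with no pump running at time $t$. Then $\mcB$ is exact at time $t$, unless a simple path from an upper-tight node to a lower-tight node climbs an inexact pipe of $\mcB$. The same holds for minimizers of \eqref{eq:P3} if $\mcB$ is a bridge or a cycle.
\end{theorem}

For \eqref{eq:P4}, the block may have any topology. For both problems it may host tanks and reservoirs, feed other blocks, and have unequal pressure limits.

\begin{corollary}\label{cor:cases}
In the setting of Theorem~\ref{th:path}, block $\mcB$ is exact at time $t$ in each of these cases:
\begin{itemize}
\item[(a)] $\rho(u)=\rho(v)$ for every upper-tight $u$ and lower-tight $v$, and in particular if one kind of tight node is absent;
\item[(b)] $\mcB$ is a bridge that carries water, and no node on its downstream side has positive injection;
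\item[(c)] $\mcB$ is an admissible ring.
\end{itemize}
\end{corollary}

Flows are consistent once all blocks other than bridges are exact, because the drop on a bridge can be corrected by shifting the pressures on one side. Case (c) therefore recovers Lemma~3 and Theorem~2 of~\cite{SK}. Case (a) extends Corollary~2 of~\cite{SK}, which concerns rings under one-sided limits, as follows.

\begin{corollary}\label{cor:oneside}
Suppose no pump lies on a cycle, and either the upper or the lower limits in \eqref{eq:lim} are omitted. Then every minimizer of \eqref{eq:P4} is feasible for \eqref{eq:P1}, on every graph. The same holds for \eqref{eq:P3} if no two cycles share an edge.
\end{corollary}

\subsection{Optimality}
By Lemma~\ref{le:bound}, every exact schedule has $G\leq\bar G:=T\bar cQ^3$. Suppose a minimizer $\bs$ of \eqref{eq:P4} lies in $\mcS_1$. Comparing its objective with that of a minimizer of \eqref{eq:P1} gives
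\begin{equation}\label{eq:gap}
f_1\leq f(\bs)\leq f_1+\lambda\bar G.
\end{equation}
Since the preceding results hold for every $\lambda>0$, the weight can be chosen in advance from the desired accuracy.

\subsection{Limits of Penalization}
The next two results concern pipe networks with prescribed injections. The first shows that the exponent $3/2$ and the weights $c_p^{-1/2}$ are forced. It is similar in spirit to the characterization of power-law networks by Calvert and Keady~\cite{CK}, which concerns the pipe law and not a penalty.

\begin{proposition}\label{pr:unique}
Let $\psi(c,\cdot)$ be continuous on $[0,\infty)$ and differentiable on $(0,\infty)$ for each $c>0$. Suppose that, for every network and all balanced injections, the exact state minimizes $\sum_p\psi(c_p,|y_p|)$ over all states. Then $\psi(c,y)=\psi(c,0)+\alpha y^{3/2}/\sqrt c$ for a constant $\alpha\geq0$.
\end{proposition}

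The second shows that every climbing path can cause inexactness, whichever penalty is used.

\begin{proposition}\label{pr:path}
Take any connected graph, pressures $\bh$, and a simple path from $u$ to $v$ that climbs a pipe $p_0$. There are loss coefficients and injections such that $\bh$ belongs to a state whose only inexact pipe is $p_0$, while the exact state has $h_u^*-h_v^*>h_u-h_v$.
\end{proposition}

If $h_u$ is imposed as an upper limit at $u$ and $h_v$ as a lower limit at $v$, the relaxation is then feasible, but none of its points is exact. Going beyond Theorem~\ref{th:path} in general thus requires a smaller feasible set.

\section{Exactness on Arbitrary Networks}\label{sec:all}
This section treats climbing paths and running pumps on cycles. Fix a terminal $r$. The following is a blockwise form of the duality constraint of~\cite{Tasseff20}, \cite{Tasseff24}.

\begin{lemma}\label{le:power}
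Under \eqref{eq:mass} and \eqref{eq:pumpa}, all pipes of block $\mcB$ satisfy \eqref{eq:pipe} at time $t$ if and only if
\begin{multline}\label{eq:power}
\sum_{p\in\mcB\cap\pipes}\left(\frac{c_p|d_p^t|^3}{3}+\frac{2|y_p^t|^{3/2}}{3\sqrt{c_p}}\right)\\
\leq\sum_{p\in\mcB\cap\mcP_a}\gamma_p\tilde d_p^t+\sum_{k\in\mcM}b_k^t\big(h_{\rho(k)}^t-h_{\rho(r)}^t\big).
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $\xi_k:=h_{\rho(k)}-h_{\rho(r)}$. Then $(\bA\bxi)_p$ equals $y_p$ on $\mcB$ and zero elsewhere, so $\bb^\top\bxi=\sum_{p\in\mcB}d_py_p$. Since $d_py_p=-\gamma_p\tilde d_p$ on pumps, the right side of \eqref{eq:power} is the sum of $d_py_p$ over the pipes of $\mcB$. By Young's inequality, each term on the left is at least $d_py_p$, with equality exactly when \eqref{eq:pipe} holds.
\end{IEEEproof}

The left side of \eqref{eq:power} is representable by second-order cones. The right side is linear, except for the terms of terminals $k$ with $\rho(k)\neq\rho(r)$. For those terminals, choose a step $\Delta>0$ and require
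\begin{equation}\label{eq:grid}
b_k^t=\Delta\Big(\sum_{j=0}^{L-1}2^jz_{kj}^t-2^{L-1}\Big),\qquad z_{kj}^t\in\{0,1\}
\end{equation}
with $L:=1+\lceil\log_2(1+D/\Delta)\rceil$. This covers all multiples of $\Delta$ in $[-D,D]$. Pressure differences within an exact block are at most $\bar cQ^2+\bar\gamma$, so their products with the binaries $z_{kj}^t$ have exact linear descriptions. Pipe flows and pressures are not placed on a grid.

We assume that $\Delta$ divides the demands, the pump flow limits, and the numbers $a_m(\overline\ell_m-\ell_m^0)/\delta$ and $a_m(\ell_m^0-\underline\ell_m)/\delta$. For rational data such a step exists, and it can be halved at will.

It remains to show that \eqref{eq:grid} does not discard all good schedules. Let $\omega:=K\bar cQ+\max_{m\in\mcM_b}\delta/a_m$, where an empty maximum is zero. For a real \emph{margin} $\sigma$, replace \eqref{eq:lim} by
\begin{subequations}\label{eq:margin}
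\begin{equation}
\underline H_m^t+\omega\sigma\leq h_m^t\leq\overline H_m^t-\omega\sigma
\end{equation}
and, only for pumps lying on cycles, replace \eqref{eq:pumpb} by
\begin{equation}
(\underline d_p+K\sigma)x_p^t\leq\tilde d_p^t\leq(\overline d_p-K\sigma)x_p^t.
\end{equation}
\end{subequations}
Denote the resulting sets by $\mcS_1(\sigma)$ and $\mcS_2(\sigma)$. Let $f_1(\sigma)$ be the minimum of $f$ over $\mcS_1(\sigma)$, or $+\infty$ if that set is empty.

\begin{lemma}\label{le:round}
For every $\bs\in\mcS_1(\sigma+\Delta)$ there is an $\bs'\in\mcS_1(\sigma)$ with the same pump statuses, with all injections in $\Delta\mathbb Z$, and with every flow within $K\Delta/2$ of its value in $\bs$.
\end{lemma}

For any set $\mcC$ of block--period pairs, consider the MI-SOCP
\begin{align}\label{eq:P5}
\min~&~f(\bs)+\lambda G(\bh)\tag{P5}\\
\mathrm{s.to}~&~\bs\in\mcS_2(\sigma),\quad\text{\eqref{eq:power}--\eqref{eq:grid} for all }(\mcB,t)\in\mcC.\nonumber
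\end{align}
Its size is polynomial in $|\mcP|$, $T$, and $L$, and it has at most $(K-1)TL$ more binaries than \eqref{eq:P3}. Define
\[
\varepsilon:=\frac{K\Delta}{2}\sum_{t}\sum_{p\in\mcP_a}|\pi_t|e_p+\lambda\bar G.
\]

\begin{theorem}\label{th:all}
Consider any WDS, any $\mcC$, and any $\lambda>0$. If $f_1(\sigma+\Delta)$ is finite, then \eqref{eq:P5} is feasible, and each of its minimizers $\bs$ is exact on all pairs in $\mcC$ and satisfies
\begin{equation}\label{eq:main}
f(\bs)\leq f_1(\sigma+\Delta)+\varepsilon.
\end{equation}
In particular, let $\mcC$ contain all pairs.
\begin{itemize}
\item[(a)] If \eqref{eq:P1} is feasible and $\sigma=-\Delta$, then $\bs$ satisfies \eqref{eq:mass}, \eqref{eq:pipe}, \eqref{eq:pumpa}, and \eqref{eq:store} exactly, and $f(\bs)\leq f_1+\varepsilon$. Pressure limits are violated by at most $\omega\Delta$, flow limits of pumps on cycles by at most $K\Delta$, and other pump limits not at all.
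\item[(b)] If $f_1(\Delta)$ is finite and $\sigma=0$, then $\bs$ is feasible for \eqref{eq:P1}, and $f_1\leq f(\bs)\leq f_1(\Delta)+\varepsilon$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{le:round} to a schedule attaining $f_1(\sigma+\Delta)$. By Lemmas~\ref{le:bound} and~\ref{le:power}, the resulting $\bs'$ is feasible for \eqref{eq:P5}, and its objective is at most $f_1(\sigma+\Delta)+\varepsilon$. Since $G\geq0$, this gives \eqref{eq:main}. Exactness on $\mcC$ follows from Lemma~\ref{le:power}. If $\mcC$ contains all pairs, then $\bs\in\mcS_1(\sigma)$, which yields (a) and (b).
\end{IEEEproof}

Part (a) gives the consistency asserted by Theorem~2 of~\cite{SK} with none of its structural hypotheses. It also bounds how far the physical pressures can lie outside their limits, which that theorem does not do. Halving $\Delta$ and $\lambda$ halves all error bounds, and adds at most one binary per terminal and period.

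Limits can be met exactly with a gap of the same order for almost every margin. Indeed, $f_1(\cdot)$ is nondecreasing, so it is differentiable at almost every $\sigma$ where it is finite. At such a $\sigma$, and with all pairs in $\mcC$, the minimizers lie in $\mcS_1(\sigma)$ and cost $f_1(\sigma)+O(\Delta+\lambda)$.

Three remarks concern the additional binaries.

First, they can be added only where needed. The proof of Theorem~\ref{th:path} changes neither the injections nor the flows and drops of other blocks, so it applies to \eqref{eq:P5} for pairs outside $\mcC$. One may start from $\mcC=\emptyset$ and add the inexact pairs after each solve. Only pairs with a running pump or a climbing path are ever added. The process ends, after finitely many solves, with a schedule in $\mcS_1(\sigma)$ that satisfies \eqref{eq:main}.

Second, suppose no simple path between two terminals uses an edge of a cycle, as in the networks of~\cite[Th.~2]{SK}. If $\mcC$ contains exactly the blocks other than bridges, at all times, then \eqref{eq:grid} is never invoked. Consistency then comes without extra binaries, as in the fixed-demand setting of~\cite{Tasseff20}.

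Third, some discretization is unavoidable if all feasible points are to be physical. The graph of $d\mapsto d|d|$ contains no segment, so pipe flows are constant on every convex subset of $\mcS_1$. A mixed-integer convex model with $n$ binaries and only physical points therefore offers at most $2^n$ vectors of pipe flows.

\section{Illustrative Examples}\label{sec:ex}
Both examples have $T=1$ and can be checked by hand.

The first has the topology of the counterexample in~\cite{SKWF}. Node $1$ is a reservoir with $\bar h_1=10$, nodes $3$ and $4$ consume $11$ units each, all lower limits are zero, and there are no pumps. Let $c_{12}=1/4$, $c_{23}=c_{24}=1$, and $c_{13}=c_{14}=1/50$. On these three groups of pipes, the exact state has flows $(2,1,10)$ and drops $(1,1,2)$, so $g=7$. Flows $(1,0.5,10.5)$ with drops $(1.955,0.25,2.205)$ are feasible for the relaxation and give $g=6.865$. Hence \eqref{eq:P3} is inexact for every $\lambda>0$. By Theorem~\ref{th:control}, \eqref{eq:P4} is exact for every $\lambda>0$.

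The second is a ring with unequal limits. Reservoir $0$ has $\bar h_0=10$ and feeds node $1$ through a pump with gain $1$, flow range $[1,3]$, and positive cost. Let $c_{12}=c_{23}=1$ and $c_{13}=2$. Node $3$ consumes $2$ units, $\underline h_2=10$, and the other lower limits are zero. The exact pipe flows all equal $1$, so \eqref{eq:P1} must run the pump, with $(h_1,h_2,h_3)=(11,10,9)$.

The relaxation can leave the pump idle by using $(d_{12},d_{23},d_{13})=(0,0,2)$ and pressures $(10,10,2)$. Thus every nonnegative penalty gives inexact minimizers for small $\lambda$. The path $0,1,3,2$ joins tight limits and climbs the inexact pipe $(2,3)$, as in Theorem~\ref{th:path}. Imposing \eqref{eq:power} on the ring recovers the optimum with no extra binaries.

\section{Conclusions}
The ring conditions of~\cite{SK} are not needed to obtain hydraulically exact schedules from an MI-SOCP. With the $3/2$-power penalty, a block can be inexact only because of a running pump or a path that climbs between tight limits. A power-balance constraint removes both causes on every network, using logarithmically many binaries per terminal and period.

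These results concern exactness and not running time, and no computational study is reported. Constraint \eqref{eq:power} has no strictly feasible point, so its behavior under solver tolerances deserves such a study. Meeting all limits exactly in Theorem~\ref{th:all} also presumes that some schedule has a positive margin. Variable-speed pumps remain to be treated.

\appendix
\begin{IEEEproof}[Proof of Theorem~\ref{th:control}]
Let $\bs^*\in\mcS_1$ be the assumed schedule, and fix a period. The vector $\bd-\bd^*$ is a circulation, so it is orthogonal to $\bA\bh^*$. It vanishes on running pumps, while $y_p^*$ vanishes on idle ones. Hence $\sum_{p\in\pipes}y_p^*(d_p-d_p^*)=0$. The convex function $c_p|\cdot|^3$ has derivative $3y_p^*$ at $d_p^*$, and so
\[
\sum_{p\in\pipes}c_p|q_p|^3\geq\sum_{p\in\pipes}c_p|d_p|^3\geq\sum_{p\in\pipes}c_p|d_p^*|^3.
\]
The first inequality is strict if some pipe is inexact. In that case, summing over periods gives $G(\bh)>G(\bh^*)$. Since $f(\bs)=f(\bs^*)$, this contradicts optimality.
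\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:compare}]
Assume $u\neq v$. Let $\bW$ be diagonal with entries $(q_p-q_p')/(y_p-y_p')$, or $1$ where $y_p=y_p'$. These entries are positive because $q_p$ increases strictly with $y_p$. The two states have equal injections, so
\[
\bA^\top\bW\bA(\bh-\bh')=\bA^\top(\mathbf q-\mathbf q')=\bA^\top(\bkap-\bkap').
\]
By connectivity, there is a $\bxi$ such that $\bA^\top\bW\bA\bxi$ equals $+1$ at $u$, $-1$ at $v$, and zero elsewhere. Multiplying by $\bxi^\top$ gives
\begin{equation}\label{eq:recip}
(h_u-h_v)-(h_u'-h_v')=\sum_p(\bA\bxi)_p(\kappa_p-\kappa_p').
\end{equation}

Exact pipes of $(\bd,\bh)$ contribute zero, since $\kappa_p=\kappa_p'=0$ there. On an inexact pipe, $\kappa_p-\kappa_p'$ is zero or has the sign of $y_p$. The unit flow $\bW\bA\bxi$ runs toward strictly smaller $\xi$, so it is acyclic and decomposes into simple paths from $u$ to $v$. If $(\bA\bxi)_p\neq0$ on an inexact pipe, one of these paths crosses $p$ in the direction of decreasing $\xi$. That path does not climb $p$, and $y_p\neq0$, so $(\bA\bxi)_p$ has the sign of $y_p$. Every term in \eqref{eq:recip} is therefore nonnegative.
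\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:descent}]
Let $(\bd,\bh)$ be inexact. For $\tau\in[0,1]$, let $\bd^\tau$ minimize the strictly convex and coercive function
\[
J_\tau(\bz):=\tfrac13\sum_pc_p\big(|z_p|+\tau|\kappa_p|\big)^3
\]
subject to $\bA^\top\bz=\bb$. A feasible point is optimal if and only if $\partial J_\tau$ at that point contains a vector of the form $\bA\bh^\tau$. In the notation of \eqref{eq:deficit}, this condition reads
\begin{equation}\label{eq:kkt}
\begin{aligned}
q_p^\tau&=\sign(d_p^\tau)\big(|d_p^\tau|+\tau|\kappa_p|\big)&&\text{if }d_p^\tau\neq0\\
|q_p^\tau|&\leq\tau|\kappa_p|&&\text{if }d_p^\tau=0.
\end{aligned}
\end{equation}
Thus $(\bd^\tau,\bh^\tau)$ is an opening. The state $(\bd,\bh)$ itself satisfies \eqref{eq:kkt} for $\tau=1$, so $\bd^1=\bd$. Since $\bkap\neq\mathbf 0$, for $\tau<1$ we have
\begin{equation}\label{eq:chain}
G(\bh^\tau)\leq3J_\tau(\bd^\tau)\leq3J_\tau(\bd)<3J_1(\bd)=G(\bh).
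\end{equation}

Shift $\bh^\tau$ to agree with $\bh$ at a fixed node. By \eqref{eq:chain}, the states $(\bd^\tau,\bh^\tau)$ are bounded. They converge to some $(\hat\bd,\hat\bh)$ along a sequence $\tau\uparrow1$. The limit satisfies $J_1(\hat\bd)\leq J_1(\bd)$, and so $\hat\bd=\bd$. If $\hat\bh=\bh$, the claim follows from \eqref{eq:chain}.

Otherwise $\bA\hat\bh\neq\bA\bh$. Passing to the limit in \eqref{eq:kkt} shows that $\hat y_p=y_p$ if $d_p\neq0$, and $|\hat y_p|\leq|y_p|$ if $d_p=0$. For $0<\epsilon<1$, consider $(\bd,\bh+\epsilon(\hat\bh-\bh))$. Only pipes with zero flow have their drops changed, and each changed drop is strictly smaller in magnitude. This pair is therefore an opening with smaller $G$, and it tends to $(\bd,\bh)$ as $\epsilon\to0$.

Now consider $g$. On a single pipe, reduce $|y_p|$ slightly. On a cycle, orient all pipes along the cycle, so that the drops sum to zero. If two inexact pipes have drops of opposite signs, reduce both magnitudes by the same small amount.

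In the remaining case, we may assume that all inexact pipes have positive drops. Choose one of them, $p_0$. Add a small $\epsilon>0$ to every $d_p$, and to $q_p$ for every $p\neq p_0$. The pipes other than $p_0$ keep their deficits and satisfy \eqref{eq:relax}, and their drops increase. Decrease $y_{p_0}$ to restore the zero sum. Then $0<\kappa_{p_0}'<\kappa_{p_0}$, so this is an opening. The penalty $g$ is twice the total magnitude of the negative drops. Such drops exist, each of them shrinks, and no new one appears. Hence $g$ decreases strictly.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:path}]
Suppose that $\mcB$ is inexact and no such path exists. Contract the idle pumps of $\mcB$, whose ends have equal pressures. Discard any pipes that become loops; they have zero drop and zero flow. This leaves a connected pipe network $\mcB'$ with an inexact state, whose injections are the net outflows through its pipes. If $\mcB$ is a bridge or a cycle, so is $\mcB'$. View ports as nodes of $\mcB'$.

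Lemma~\ref{le:descent} provides an arbitrarily close opening on $\mcB'$ with a smaller penalty. Let $\theta_m:=h_m'-h_m$. Take an upper-tight $u$ and a lower-tight $v$ with distinct ports. Any simple path from $\rho(u)$ to $\rho(v)$ in $\mcB'$ extends to a simple path from $u$ to $v$ in $\mcG$, through the contracted pumps and the components containing $u$ and $v$. It therefore climbs no inexact pipe, and Lemma~\ref{le:compare} gives
\[
\theta_{\rho(u)}\leq\theta_{\rho(v)}.
\]
This inequality is trivial for equal ports. After subtracting from $\theta$ a constant of magnitude at most $\max_m|\theta_m|$, we have $\theta_{\rho(u)}\leq0$ for all upper-tight $u$, and $\theta_{\rho(v)}\geq0$ for all lower-tight $v$.

Modify $\bs$ at time $t$ by adding $\theta_{\rho(k)}$ to the pressure of every node $k$, and by using the new flows on the pipes of $\mcB$. The net pipe outflow of each contracted set is unchanged, so \eqref{eq:mass} can be restored through the idle pumps, whose flows are free. All injections, and hence all limits, stay the same. So do the flows and drops outside $\mcB$, and the cost $f$. Tight limits remain satisfied by the signs of $\theta$. The other limits remain satisfied if the opening is close enough. The new schedule is feasible and has a smaller objective, which is a contradiction.
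\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cases}]
Suppose $\mcB$ is inexact, and take the path from $u$ to $v$ given by Theorem~\ref{th:path}. A simple path that uses an edge of $\mcB$ has ends with distinct ports, which settles (a). In (b), the path must start on the downstream side. This is impossible because an upper-tight node has positive injection.

In (c), the terminal $u$ has the root as its port. Hence $v$ is another ring node, and $h_v$ equals the common limit $\underline h$. Let $n_0,\ldots,n_j=v$ be the part of the path on the ring, with $h_{n_{i-1}}<h_{n_i}$ for some $i\geq1$. The largest of $h_{n_i},\ldots,h_{n_j}$ exceeds $h_{n_{i-1}}\geq\underline h=h_v$. Take a maximal run of consecutive nodes among $n_i,\ldots,n_j$ that attain this largest value.

Pressure falls strictly along both pipes leaving the run, so neither brings water into it. The run contains no supply, so both pipes carry zero flow. Lowering the pressures of the run slightly preserves feasibility and reduces either penalty. This contradicts optimality.
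\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:unique}]
Let $F(c,y):=2\sqrt{cy}\,\partial_y\psi(c,y)$. Fix positive $c,y,c',y'$, and positive integers $i,j$ with $Y:=iy-jy'>0$. Join two nodes by a direct pipe with coefficient $1$ and drop $Y$, and by $n$ internally disjoint paths. Each path descends along $i$ pipes with coefficient $c$, by $y$ on each. It then climbs $j$ pipes with coefficient $c'$, by $y'$ on each. Define the flows by \eqref{eq:pipe} and the injections by \eqref{eq:mass}.

Send an additional small flow $\epsilon>0$ along each path, keeping its pipes exact, and remove $n\epsilon$ from the direct pipe. The drop on the direct pipe increases, so the result is a state. The right derivative of the penalty at $\epsilon=0$ must be nonnegative:
\begin{multline*}
n\big[iF(c,y)-jF(c',y')\big]\\
+2\,\partial_y\psi(1,Y)\big(i\sqrt{cy}+j\sqrt{c'y'}\big)\geq0.
\end{multline*}
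Letting $n\to\infty$ gives $iF(c,y)\geq jF(c',y')$. Letting $i/j\downarrow y'/y$ then gives $F(c,y)/y\geq F(c',y')/y'$. By symmetry, $F(c,y)=3\alpha y$ for a constant $\alpha$, and $3\alpha Y\geq0$ shows that $\alpha\geq0$. Integrating in $y$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:path}]
Set $c_p=1$ on the path and $c_p=\eta^{-2}$ elsewhere. Let $d_{p_0}=0$, let $d_p=q_p$ for $p\neq p_0$, and define the injections by \eqref{eq:mass}. As $\eta\to0$, the flows off the path are $O(\eta)$, and $\sum_pc_p|d_p|^3$ stays bounded. The exact flows $\bd^*$ minimize this sum, so they are $O(\eta^{2/3})$ off the path.

The circulation $\bd^*-\bd$ thus tends to zero off the path. Since the path contains no cycle, it tends to zero on the path too. Summing the drops along the path gives $h_u^*-h_v^*\to h_u-h_v+|y_{p_0}|$, so any small enough $\eta$ works.
\end{IEEEproof}

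\begin{IEEEproof}[Proof of Lemma~\ref{le:round}]
The proof rounds the injections, solves the hydraulic equations again, and checks the limits.

\emph{Step 1.} Take one copy of $\mcG$ per period, carrying $\bd^t$. Add a node $o$ with an arc carrying $b_m^t$ to every non-tank node $m$ of copy $t$. For each tank $m$, add nodes $o_m^1,\ldots,o_m^T$. Join $o_m^t$ to node $m$ of copy $t$ by an arc carrying $b_m^t$. For $t<T$, join $o_m^{t+1}$ to $o_m^t$ by an arc carrying $\sum_{\tau\leq t}b_m^\tau$. By \eqref{eq:mass} and $\ell_m^T=\ell_m^0$, this is a circulation.

A nonempty set of circulations defined by integral arc bounds contains an integral point~\cite{AMO}. Scaling by $\Delta$, there is a circulation in which each arc value is rounded up or down to a multiple of $\Delta$, and values that are already multiples are unchanged. Let $\bb'$ be its injections.

Demands are unchanged, and terminal injections move by less than $\Delta$. A positive or negative entry of $\bb'$ had the same strict sign in $\bb$. The new tank levels move by less than $\delta\Delta/a_m$ and end at $\ell_m^0$. They stay in range because $\Delta$ divides the bounds on $\sum_{\tau\leq t}b_m^\tau$. Hence \eqref{eq:store} holds. Moreover, no lower pressure limit rises, and no upper limit falls by more than $\Delta\max_m\delta/a_m$.

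The flow on a bridge is determined by $\bb'$, so it equals its rounded value. Running pumps on bridges therefore still satisfy \eqref{eq:pumpb}.

\emph{Step 2.} Fix a period and minimize
\[
\tfrac13\sum_{p\in\pipes}c_p|z_p|^3-\sum_{p\in\mcP_a}\gamma_px_pz_p\quad\text{subject to }\bA^\top\bz=\bb'.
\]
On the constraint set, $\sum_{p\in\mcP}y_pz_p=\bh^\top\bb'$. The objective thus equals $\bh^\top\bb'+\sum_{p\in\pipes}(c_p|z_p|^3/3-y_pz_p)$. This is a coercive function of the pipe flows, which range over an affine set, so a minimizer $\bd'$ exists. Together with its Lagrange multipliers $\bh'$, it satisfies \eqref{eq:pipe} and \eqref{eq:pumpa}.

Decompose $\bd'-\bd$ into paths and cycles that follow its directions. Around any of these cycles, the changes in drop sum to zero. Each pump contributes zero, and each pipe contributes a strictly positive amount. The cycles therefore consist of pumps only, and subtracting them from $\bd'$ preserves \eqref{eq:mass}, \eqref{eq:pipe}, and the pump drops. The remaining paths have total weight $\|\bb'-\bb\|_1/2\leq K\Delta/2$. Hence $|d_p'-d_p|\leq K\Delta/2$ on every edge, and pumps on cycles satisfy \eqref{eq:margin} with margin $\sigma$.

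\emph{Step 3.} Lemma~\ref{le:bound} applies to both schedules, so every pipe satisfies
\[
|y_p'-y_p|\leq2c_pQ\,|d_p'-d_p|\leq c_pQK\Delta.
\]
Pump drops are unchanged. Shift $\bh'$ to agree with $\bh$ at one node. Summing along simple paths gives $\|\bh'-\bh\|_\infty\leq K\bar cQ\Delta$. Together with the change in limits from Step~1, the slack in any pressure limit falls by at most $\omega\Delta$. Therefore $\bs'\in\mcS_1(\sigma)$.
\end{IEEEproof}

\end{document}
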